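\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\I}{\mathcal{I}}

\title{Short Proofs of the Greedy Guarantees for Diverse Submodular Maximization with a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Guo, Neumann and Neumann analyzed two greedy algorithms that return $r$ diverse approximate maximizers of a monotone submodular function over a matroid. We give short, self-contained proofs of both of their main theorems for general matroids, including tightness. For the first algorithm, we write diversity as a sum of truncated element counts, and a single case distinction bounds every term. For the second, one rank inequality gives both guarantees. Applied at termination it bounds diversity, and applied when the available gains fall to a threshold it bounds the objective value.
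\end{abstract}

\section{Introduction}
A diverse solutions problem asks for several good solutions that are far apart from each other. For linear objectives, exact algorithms and approximation frameworks are available \cite{Hanaka21,Hanaka23,Gao22}. Do, Guo, Neumann and Neumann \cite{Do23} treated monotone submodular objectives under a matroid constraint, where the classical greedy algorithm finds a single $1/2$-approximation \cite{Fisher78}. Their first algorithm, which builds on \cite{Neumann21}, gives all solutions a common greedy prefix and then spreads out the remaining elements. Their second, which builds on \cite{Feldman20}, grows the solutions side by side and limits how often an element is used.

The central results of \cite{Do23} are the guarantees over a general matroid: Theorem 3 for the first algorithm and Theorem 5 for the second (we use the numbering of the arXiv version). Neither is singled out as the main theorem, so we prove both. We know of no proof of either besides the original. The closest related analysis is by Amanatidis et al.\ \cite{Amanatidis24}, who bound the value of disjoint solutions built in round-robin order through an inductive item-mapping lemma. This is analogous to the objective half of Theorem 5 with usage limit $1$.

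\paragraph{Our Contributions} We keep the algorithms and the bounds unchanged, and use no lemma of \cite{Do23}.
\begin{itemize}
\item The original proof of Theorem 3 tracks the number of untouched solutions by induction, splits the run into two regimes, and closes with a long inequality on integer sequences (Lemma 6 there) and a superadditivity property (Lemma 5). We replace all of this by one identity and one question: is some solution still untouched? We retain from \cite{Do23} the division into rounds and the count of one new base per round. The identity is an instance of the classical expansion of a concave function into truncations \cite{HLP}.
\item The original proof of Theorem 5 follows a chain of blocked sets through a partial summation (Lemmas 8--10), and bounds diversity by a separate induction (Lemma 11) and an iteration count stated without proof. We obtain diversity by a short double count, and the objective bound from one snapshot of the run per threshold. Counting the elements exhausted by other solutions is an idea of \cite{Do23}. Comparing weights through their level sets is the standard device behind the greedy algorithm for matroids \cite{Edmonds71}.
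\item We verify all tightness claims of the two theorems, on instances adapted from \cite{Do23}. The only delicate instance now has a single quadratic perturbation.
\end{itemize}
Appendix \ref{app} applies the same arguments to uniform matroids and matroid intersection. It also shows that a separate diversity bound for uniform matroids, in Theorem 4 of \cite{Do23}, fails as stated.

\section{Preliminaries}
We fix notation and prove the only lemma we need.

\subsection{Problem and Definitions}
Let $M=(V,\I)$ be a loop-free matroid of rank $r_M\geq1$ with closure $cl_M$. An independent set $z$ can \emph{accept} the elements of
\[\kappa(z)=\{u\in V\setminus z:z\cup\{u\}\in\I\}=V\setminus cl_M(z).\]
This set shrinks as $z$ grows, and is empty exactly when $z$ is a base. The exchange axiom gives $|y\cap cl_M(z)|\leq|z|$ for $y,z\in\I$.

The objective $f:2^V\to\mathbb{R}$ is monotone with $f(\emptyset)=0$, and $f(v\mid z)=f(z\cup\{v\})-f(z)$ is the \emph{gain} of $v$ at $z$. It is submodular if gains do not increase as $z$ grows. In that case, adding the elements of $y$ to $x$ one at a time gives
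\begin{equation}\label{eq:sub}
f(y)\leq f(x)+\sum_{v\in y}f(v\mid x).
\end{equation}

The task is to find a multiset $P$ of $r\geq2$ independent sets, called solutions, with large $f$ values and large diversity. The \emph{count} $n_v=n_v(P)$ is the number of solutions containing $v$. Diversity is the sum of Hamming distances over unordered pairs of solutions, that is,
\[ss(P)=\sum_{v\in V}n_v(r-n_v).\]
The bounds use the following function from \cite{Do23}. For integers $a\geq1$ and $b\geq0$, put $h=\min\{b,a/2\}$ and $H=\lceil r/2\rceil\lceil h\rceil+\lfloor r/2\rfloor\lfloor h\rfloor$, and write $H=qa+p$ with integers $q$ and $0\leq p<a$. Then
\[g(a,b,r)=aq(r-q)+p(r-2q-1),\qquad g(0,b,r)=0.\]

Ties left open by an algorithm's rules are broken arbitrarily. As in \cite{Do23}, a bound is \emph{tight} if some run on some instance attains it, and \emph{nearly tight} if the gap can be made arbitrarily small.

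\subsection{A Useful Identity}
\begin{lemma}\label{lem}
For integers $0\leq n\leq\lceil r/2\rceil$ and $a,b\geq0$,
\[n(r-n)=\sum_{i=1}^r\min\{n,\lfloor i/2\rfloor\}\qquad\text{and}\qquad g(a,b,r)=\sum_{i=1}^r\min\{a\lfloor i/2\rfloor,br\}.\]
\end{lemma}
\begin{proof}
Both sides of the first identity vanish at $n=0$, and both grow by $r-2n-1$ when $n<\lceil r/2\rceil$ is raised by one.

For the second, let $a\geq1$. By definition, $g(a,b,r)$ is the sum of $n(r-n)$ over $a$ numbers $n\in\{q,q+1\}$ with total $H$. These are at most $\lceil r/2\rceil$ since $H\leq a\lceil r/2\rceil$, so the first identity applies. Their truncations $\min\{n,j\}$ at an integer $j\leq r/2$ add up to $\min\{aj,H\}$. This equals $\min\{aj,br\}$: if $b\leq a/2$ then $H=br$, and otherwise both $H$ and $br$ are at least $a\lfloor r/2\rfloor$.
\end{proof}

\section{Analysis of the Greedy Algorithms}
Both algorithms repeatedly insert an element $u$ into a solution $z$, choosing an allowed pair $(z,u)$ with lexicographically smallest key. They stop when no pair is allowed. We omit the test $f(u\mid z)\geq0$ made in \cite{Do23}, which a monotone $f$ always passes.

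\subsection{Greedy With Common Elements}
\begin{algo}[parameter $b$]\label{alg1}
Build $x$ from $\emptyset$ by adding, $b$ times, an element of $\kappa(x)$ with largest gain. Then start from $r$ copies of $x$. A pair $(z,u)$ is allowed if $u\in\kappa(z)$ and $n_u<\lceil r/2\rceil$, and its key is $\bigl(n_u,\ |\kappa(z)|,\ f(z),\ -f(u\mid z)\bigr)$.
\end{algo}

\begin{theorem}[Theorem 3 of \cite{Do23}]\label{thm1}
Let $f$ be monotone and $0\leq b<r_M$. Every output $P$ of Algorithm \ref{alg1} satisfies
\[ss(P)\geq g(r_M-b-1,r_M-b-1,r)+g(m,1,r),\]
where $m=|V\setminus cl_M(x)|-r_M+b+1$. The bound is tight for all values of $|V|,r,r_M,b,m$ that can occur.\footnote{The range printed in \cite{Do23} is $1\leq m\leq|V|-r_M+b+1$. Since $|cl_M(x)|\geq b$, every instance has $m\leq|V|-r_M+1$, with equality if $b=0$. We cover all $m\geq1$ meeting these necessary conditions.}
\end{theorem}
\begin{proof}
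Let $s=r_M-b-1$ and $V'=\kappa(x)$, so $|V'|=s+m$. Elements outside $V'$ have count $0$ or $r$ and add nothing to $ss(P)$. For $1\leq j\leq\lceil r/2\rceil$, let \emph{round} $j$ consist of the insertions, possibly none, that raise a count from $j-1$ to $j$. Counts only grow and no pair becomes newly allowed, so the first entry of the key makes the rounds occur in order. Hence the number of insertions in the first $j$ rounds is
\[T_j=\sum_{v\in V'}\min\{n_v(P),j\},\]
and after these rounds every element that some solution can accept has count exactly $j$. This also holds for $j=0$.

Round $j$ completes a new base, unless all solutions are bases already. Indeed, at its start all acceptable elements have count $j-1$, so it selects a solution $z$ with the smallest non-empty $\kappa(z)$. The insertion strictly shrinks $\kappa(z)$, changes no other solution, and leaves the remaining elements of $\kappa(z)$ at count $j-1$. Thus $z$ keeps being selected until it is a base.

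Now consider the state after round $j$. If some solution still equals $x$, it can accept every element of $V'$, so $T_j=j(s+m)$. Otherwise all $r$ solutions have received an element, and at least $j$ of them are bases and have received $s$ more, so $T_j\geq r+js$. In both cases
\begin{equation}\label{eq:T}
T_j\geq js+\min\{jm,r\}.
\end{equation}
Summing with $j=\lfloor i/2\rfloor$ and applying Lemma \ref{lem} to both sides gives
\[ss(P)=\sum_{i=1}^rT_{\lfloor i/2\rfloor}\geq g(s,s,r)+g(m,1,r).\]

For tightness, split $V$ into $r_M$ non-empty blocks: $s$ singletons, one block of size $m$, and $b$ further blocks with union $U$. Let a set be independent if it has at most one element in each block, and let $f(z)=|z\cap U|$. Then $cl_M(x)=U$. Each of the $s$ singletons contributes at most $j$ to $T_j$, and the block of size $m$ at most $\min\{jm,r\}$, so \eqref{eq:T} is an equality for every $j$.
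\end{proof}

\subsection{Greedy With Representation Limits}
\begin{algo}[parameter $l$]\label{alg2}
Start from $r$ copies of a feasible singleton $\{v^*\}$ of largest value. A pair $(z,u)$ is allowed if $u\in\kappa(z)$ and $n_u<l$, and its key is $\bigl(|z|,\ -f(u\mid z),\ f(z),\ n_u\bigr)$.
\end{algo}

At any moment of a run, let $Z=\{v:n_v\geq l\}$ be the set of exhausted elements, and call the elements of $\kappa(z)\setminus Z$ the \emph{options} of the solution $z$. An element that is not an option lies in $cl_M(z)$ or in $Z\setminus z$. Therefore every $y\in\I$ satisfies
\begin{equation}\label{eq:rank}
|\{v\in y:v\text{ is not an option of }z\}|\leq|z|+|Z\setminus z|=|z\cup Z|.
\end{equation}
Both guarantees come from this inequality.

\begin{theorem}[Theorem 5 of \cite{Do23}]\label{thm2}
Let $f$ be monotone submodular and $1\leq l<r$. Every output $P$ of Algorithm \ref{alg2} satisfies
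\[\min\left\{\frac{r-1}{l}+2,\,r_M\right\}\min_{x\in P}f(x)\geq\max_{y\in\I}f(y)\qquad\text{and}\qquad ss(P)\geq l(r-l)(r_M-1).\]
The first bound is nearly tight for all such $r,l$. The second is tight for all $|V|\geq r_M\geq1$, $r\geq2$ and $1\leq l\leq r$.
\end{theorem}
\begin{proof}
\emph{Diversity.} At termination there are no options, so \eqref{eq:rank} with $y$ a base gives $|z\cup Z|\geq r_M$ for all $z\in P$. Fix any $l$ solutions $z$. An element $v$ lies in at most $n_v$ of the $l$ sets $z\cup Z$, whether or not $v\in Z$. Hence $\sum_{v\neq v^*}n_v\geq l(r_M-1)$. Since $n_v\leq l$ for $v\neq v^*$,
\[ss(P)\geq(r-l)\sum_{v\neq v^*}n_v\geq l(r-l)(r_M-1).\]

\emph{Objective value.} Fix $x\in P$ and $y\in\I$. First, $f(y)\leq|y|f(\{v^*\})\leq r_Mf(x)$. For the other factor, let $w(u)$ be the gain of $u\in x$ when it entered $x$, with $w(v^*)=f(\{v^*\})$. We claim that for all $t\geq0$,
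\begin{equation}\label{eq:level}
|\{v\in y:f(v\mid x)>t\}|\leq\left(1+\frac{r-1}{l}\right)|\{u\in x:w(u)>t\}|.
\end{equation}
The left side is zero if $t\geq w(v^*)$. Otherwise, pause the run at the first moment when the solution that becomes $x$ has no option of gain above $t$. This happens at termination at the latest. Let $z\subseteq x$ be that solution at the pause.

At every earlier step it had an option of gain above $t$. By the second entry of the key, $w(u)>t$ for all $u\in z$. By the first entry, only solutions of size at most $|z|$ have been extended, so each of the other $r-1$ solutions has at most $|z|$ elements besides $v^*$. Every element of $Z\setminus z$ lies in $l$ of these solutions, whence
\begin{equation}\label{eq:Z}
|Z\setminus z|\leq(r-1)|z|/l.
\end{equation}
Finally, $f(v\mid x)>t$ implies $f(v\mid z)>t$, so such a $v$ is not an option at the pause. Thus \eqref{eq:rank} and \eqref{eq:Z} give \eqref{eq:level}. Integrating \eqref{eq:level} over $t\geq0$ and using \eqref{eq:sub},
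\[f(y)-f(x)\leq\sum_{v\in y}f(v\mid x)\leq\left(1+\frac{r-1}{l}\right)\sum_{u\in x}w(u)=\left(1+\frac{r-1}{l}\right)f(x).\]

\emph{Tightness in diversity.} Take $U\subseteq V$ of size $|V|-r_M+1$, let $\I=\{z:|z\cap U|\leq1\}$ and $f(z)=|z\cap U|$. Then $v^*\in U$, and no other element of $U$ is ever used. Each of the $r_M-1$ elements outside $U$ ends with count $l$, as it would otherwise still be an option of some solution. So $ss(P)=l(r-l)(r_M-1)$.

\emph{Near tightness in objective value.} Let $V$ be the disjoint union of $A=\{a_1,\ldots,a_l\}$, $A'=\{a'_1,\ldots,a'_l\}$, a set $B$ of size $l$, and $C=\{c_1,\ldots,c_{r-1}\}$, the last indexed modulo $r-1$. Let $\I=\{z:|z\cap(A\cup B)|\leq l\}$, so $r_M=2l+r-1$. Write $\bar z$ for the set obtained from $z$ by replacing each $a'_i$ with $a_i$, and for $0<\epsilon<1/(2r)$ put
\[f(z)=|\bar z|-\epsilon\,|\bar z\cap C|\cdot|\bar z\setminus(C\cup\{a_1\})|.\]
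The gain of an element is $0$ if it does not enlarge $\bar z$. Otherwise it lies in $(0,1]$ and does not increase as $z$ grows. So $f$ is monotone submodular.

All singletons have value $1$. Take $v^*=a_1$, name the solutions $x,z_1,\ldots,z_{r-1}$, and make passes $j=1,\ldots,l$. Pass $j$ first adds $a_{j+1}$ to $x$ if $j<l$, and then adds $c_{i+j}$ to $z_i$ for each $i$. The latter element is new to $z_i$ because $l\leq r-1$.

We check that each insertion has a smallest key. At the start of pass $j$, all solutions have size and value $j$, and all elements of $C$ have count $j-1$. Each listed insertion has gain $1$, so only the last entry of the key matters. That entry is $0$ for $a_{j+1}$ and throughout pass $1$. When $z_i$ is served in a pass $j\geq2$, the entry is $j-1$. The competing solutions of size $j$ are the unserved $z_{i'}$, whose options of gain $1$ all lie in $C$, and in pass $l$ also $x=A$, which has no option of gain $1$. So no key is smaller.

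After pass $l$, the set $C$ is exhausted and $x=A$ can only receive elements of $A'$. It therefore ends with $f(x)=l$, and the left side of the first bound is at most $2l+r-1$. The independent set $A'\cup B\cup C$ has value $2l+r-1-\epsilon(r-1)(2l-1)$, and $\epsilon$ is arbitrarily small.
\end{proof}

\section{Conclusion}
Both general-matroid theorems of \cite{Do23} reduce to counting at a suitable moment of the run. For Algorithm \ref{alg1} this is the end of a round, and Lemma \ref{lem} turns the counts into diversity. For Algorithm \ref{alg2} it is termination, or the first moment when a solution has no option above a given threshold.

\appendix
\section{On Uniform Matroids and Matroid Intersection}\label{app}
Theorems \ref{thm1} and \ref{thm2} do not depend on this appendix, which recovers companion results of \cite{Do23} from the same arguments.

\begin{corollary}[Theorem 2 of \cite{Do23}]
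Let $f$ be monotone submodular, $M$ uniform of rank $K$, and $0\leq b<K$. Every output $P$ of Algorithm \ref{alg1} consists of $(1-e^{-b/K})$-approximations and has $ss(P)=g(|V|-b,K-b,r)$. The best diversity of $r$ such approximations is at most $g(|V|,K,r)$, with equality for some $f$.
\end{corollary}
\begin{proof}
By \eqref{eq:sub}, each of the $b$ greedy steps closes at least a $1/K$ fraction of the gap to the optimum, as in \cite{Nemhauser78}. This gives the objective ratio.

Call a solution partial if it is neither $x$ nor a base. We show by induction that after round $j$ at most one solution is partial, and either all of $V'$ has count $j$ or all solutions are bases. A non-base $z$ has $|\kappa(z)|=|V|-|z|$, so round $j$ first completes the partial solution, if there is one. A solution first touched in round $j$ can accept every element of $V'$ still at count $j-1$, as long as it is not a base. It therefore stays selected until it is a base or no such element remains, which proves the claim. Hence $T_j=\min\{j(|V|-b),r(K-b)\}$, and Lemma \ref{lem} gives $ss(P)$.

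For $\lceil r/2\rceil<n\leq r$, the first identity of Lemma \ref{lem} holds with $\leq$, since its left side decreases while its right side is constant. Any $r$ independent sets have $\sum_v\min\{n_v,j\}\leq\min\{j|V|,rK\}$, so their diversity is at most $g(|V|,K,r)$. For $f=0$ every solution is optimal, and a run with $b=0$ attains this value.
\end{proof}

The next statement contains the objective inequalities of Theorems 4, 6, 7, 9 and 10 of \cite{Do23}. We do not revisit their tightness. Under matroid intersection, $\kappa(z)$ consists of the elements that $z$ can accept in every matroid.

\begin{corollary}
Let $f$ be monotone submodular, and let $Y$ be a multiset of subsets of $V$ with $\mu=\max_vn_v(Y)$ and $N=\sum_{y\in Y}|y|$. Every solution $x$ returned by Algorithm \ref{alg2} satisfies $\sum_{y\in Y}f(y)\leq\min\{a+|Y|,N\}f(x)$, where
\begin{itemize}
\item $a=k|Y|+\mu(r-1)/l$ under the intersection of $k$ matroids, if all members of $Y$ are feasible;
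\item $a=\max\{\mu(r-1)/l,\,N/K\}$ under a uniform matroid of rank $K$.
\end{itemize}
\end{corollary}
\begin{proof}
The factor $N$ follows from $f(y)\leq|y|f(\{v^*\})$. At the pause in the proof of Theorem \ref{thm2}, count the pairs $(y,v)$ with $y\in Y$ and $v\in y\setminus z$ not an option of $z$. By \eqref{eq:Z}, at most $\mu(r-1)|z|/l$ of them have $v\in Z$. In the first case, each of the $k$ closures of $z$ accounts for at most $|Y||z|$ more. In the second case, there are no more if $|z|<K$, and at most $N$ in all if $|z|=K$. So there are at most $a|z|$ pairs, and we integrate over $t$ as before.
\end{proof}

Theorem 4 of \cite{Do23} also asserts that under a uniform matroid of rank $K$, every output of Algorithm \ref{alg2} has $ss(P)\geq l(r-l)\lfloor h/l\rfloor+c(r-c)$, where $h=\min\{r(K-1),l(|V|-1)\}$ and $c=h\bmod l$. This can fail, because the algorithm may stop before making $h$ insertions. Take $V=\{v^*,1,\ldots,5\}$, $f(z)=|z|$, $K=3$, $r=5$ and $l=2$. The first five insertions produce $z_i=\{v^*,i\}$ for $i=1,\ldots,5$. The keys then permit adding $2,1,4,3$ to $z_1,z_2,z_3,z_4$ respectively, after which no pair is allowed. This gives $ss(P)=4\cdot6+4=28$, whereas the asserted bound is $30$.

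\end{document}
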